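\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\def\norm#1{\|#1\|}
\def\inprod#1#2{\langle#1,\,#2\rangle}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\Prob{\mathbb{P}}
\def\cE{{\cal E}}
\def\cL{{\cal L}}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}

\title{A semismooth Newton continuation method with polynomial smoothed complexity for Lasso problems and linear programs with unperturbed matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We bound the number of semismooth Newton steps needed to solve a Lasso problem whose design matrix $A\in\R^{m\times n}$ is arbitrary and whose response carries Gaussian noise of variance $\tau^2$. The steps are applied to the augmented Lagrangian subproblem of Li, Sun and Toh, with the multiplier held at zero and the penalty parameter increasing to infinity. On the event that there is a solution of norm at most $R$, the number of changes of the active set along the entire path has expectation at most $\kappa+\kappa^2$, where $\kappa=2n\norm{A}R/(\sqrt\pi\,\tau)$. The bound needs no rank, eigenvalue or nondegeneracy assumption, and contains neither an accuracy nor a bit length. It yields a deterministic method that finds an exact solution with one parametric Newton system per piece of the path. We also show that the usual semismooth Newton method with Armijo line search, run with slowly increasing penalties, needs with high probability a number of steps polynomial in $n$, the relative scales of the data and $\log(1/\varepsilon)$. Finally, we obtain an exact pivoting method for linear programming with a bound of the same form as the first, when only the right-hand side is random.
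\end{abstract}

\section{Introduction}
This paper concerns the number of semismooth Newton steps needed to solve the Lasso problem \cite{Tib}
\begin{equation}\label{lasso}
\min\Big\{\frac12\norm{Ax-b}^2+\lambda\norm{x}_1\Big\},
\end{equation}
where $A\in\R^{m\times n}$, $b\in\R^m$ and $\lambda>0$. Throughout, $\norm{\cdot}$ denotes the Euclidean or the spectral norm.

Li, Sun and Toh \cite{LST} proposed to apply an augmented Lagrangian method to the dual of \eqref{lasso}, and to solve its subproblems by a semismooth Newton method. They proved that the resulting algorithm, {\sc Ssnal}, converges with a fast asymptotic rate and without any nondegeneracy assumption. They also observed that few Newton steps suffice even for very badly conditioned designs. Their theory does not bound the total number of these steps. For a fixed penalty parameter $\sigma$, a standard argument gives a bound polynomial in $1+\sigma\norm{A}^2$. However, the guaranteed outer rate is fast only when $\sigma$ is comparable to an error bound modulus, and this modulus is not controlled by the dimensions and the norms of the data.

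The related results known to us fall into three groups. The first treats Newton methods directly. It gives asymptotic rates \cite{LST,LSTLP,DFL}, finite termination \cite{Man}, or guarantees under conditions on the design \cite{SNAP}. The second consists of global bounds for first order methods \cite{BT,Ouy} and interior point methods. On arbitrary designs these grow with $1/\varepsilon$ and $\log(1/\varepsilon)$, respectively. The third concerns exact homotopy and pivoting methods. The Lasso path in $\lambda$ \cite{LARS} can have exponentially many pieces \cite{MY}, and Li and Singer \cite{LS} showed that it has polynomially many after a random perturbation of the design. The smoothed analysis of the simplex method \cite{ST,DH,BH} likewise perturbs the constraint matrix. Such perturbations remove the severe ill-conditioning that one would like to understand. In regression, moreover, the design is given and the noise is in the response.

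We therefore leave $A$ untouched and assume only that $b$ is Gaussian, with an arbitrary mean and covariance $\tau^2I$. We take the subproblem of {\sc Ssnal} at the zero multiplier and let $\sigma$ run from $0$ to $\infty$. Let $R$ bound the norm of a solution. Our results are as follows.
\begin{itemize}
\item The active set, which determines the generalized Hessian, changes $O(1+(n\norm{A}R/\tau)^2)$ times in expectation along the whole path (Theorem \ref{thm:main}). Following the path gives an exact solution of \eqref{lasso} (Theorem \ref{thm:ssnc}).
\item The inner Newton algorithm of \cite{LST}, with its Armijo line search and exact linear solves, has polynomial smoothed complexity when $\sigma$ is increased slowly (Theorem \ref{thm:armijo}).
\item A linear program with any real matrix of full row rank and without zero columns, any objective and a Gaussian right-hand side is solved exactly by a deterministic pivoting method. The expected number of pivots obeys a bound of the first type (Theorem \ref{thm:lp}).
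\end{itemize}

The closest precursors of the last result are \cite{KS} and \cite{BBHK}, which also perturb right-hand sides and keep the matrix. Both use random auxiliary objectives. The former needs rescalings whose number depends on the bit length. The latter has a milder dependence on the noise level than we do, but stops at an optimality tolerance that enters its bound. To our knowledge, no polynomial bound was known for the length of the paths studied here under noise in $b$ alone.

Two limitations should be stated at the outset. The multiplier is never updated, so we do not analyze the outer iteration of {\sc Ssnal} itself. Also, as is usual in smoothed analysis, the bounds are polynomial in $1/\tau$ and not in $\log(1/\tau)$.

Section 2 studies the penalty path and bounds its number of pieces. Section 3 contains the two Newton algorithms and their analysis. Section 4 treats linear programming, and Section 5 concludes.

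\section{Preliminaries}
Our main proof is an induction that leaves the class of Lasso problems, so we work with a larger model. Let $G\in\R^{m\times d}$ have columns $g_1,\ldots,g_d$, and let $c\in\R^d$. Consider
\[
({\bf P})\quad\min\Big\{f(x):=\frac12\norm{Gx-b}^2+\inprod{c}{x}\ \Big|\ x\ge0\Big\}
\]
and its dual
\[
({\bf D})\quad\min\Big\{\frac12\norm{y}^2-\inprod{b}{y}\ \Big|\ G^Ty\le c\Big\}.
\]
We do not assume that ({\bf P}) has a solution. Problem \eqref{lasso} is the case $G=[A,-A]$, $c=\lambda{\bf 1}$, obtained by splitting $x$ into its positive and negative parts. The splitting preserves the norms of solutions, and gives $d=2n$ and $\norm{G}=\sqrt2\norm{A}$.

For $\sigma>0$, the augmented Lagrangian function of ({\bf D}) at the zero multiplier is
\[
\psi_\sigma(y):=\frac12\norm{y}^2-\inprod{b}{y}+\frac\sigma2\norm{(G^Ty-c)_+}^2 .
\]
For the Lasso this is the function $\psi$ of \cite[Section 3.2]{LST} with $\tilde x=0$, up to the sign of $y$. It is strongly convex with modulus $1$. Its minimizer $y(\sigma)$ is therefore continuous in $\sigma$, and tends to $b$ as $\sigma\downarrow0$. Put $x(\sigma):=\sigma(G^Ty(\sigma)-c)_+$. The pair $(x(\sigma),y(\sigma))$ is the unique solution of
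\begin{equation}\label{kkt}
y=b-Gx,\qquad x=\sigma(G^Ty-c)_+ .
\end{equation}
Equivalently, $x(\sigma)$ minimizes $f(x)+\norm{x}^2/(2\sigma)$ over $x\ge0$. In the Lasso case, it is the elastic net path \cite{ZH} in the ridge parameter.

\begin{definition}[Breakpoints]\label{def:break}
Let $J(\sigma):=\{j\mid x_j(\sigma)>0\}$. A number $\sigma>0$ is a breakpoint if $J(\cdot)$ is not constant on any neighborhood of $\sigma$. We write $N$ for the number of breakpoints, and $N_R$ for the number of those with $\norm{x(\sigma)}\le R$.
\end{definition}

The first two parts of the next proposition are classical facts about Tikhonov regularization.

\begin{proposition}\label{prop:path}
For all data $(G,b,c)$ the following hold.
\begin{enumerate}
\item[{\rm(a)}] If $\sigma<\sigma'$, then $\norm{x(\sigma')-x(\sigma)}^2\le\norm{x(\sigma')}^2-\norm{x(\sigma)}^2$.
\item[{\rm(b)}] If $x^*$ solves $({\bf P})$, then $\norm{x(\sigma)}\le\norm{x^*}$ and $f(x(\sigma))\le f(x^*)+\norm{x^*}^2/(2\sigma)$.
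\item[{\rm(c)}] $N\le d^22^d$, and $x(\cdot)$ is a rational function between breakpoints.
\item[{\rm(d)}] For $e\in\R^d$, the total variation of $\inprod{e}{x(\cdot)}$ on the interval $\{\sigma>0\mid\norm{x(\sigma)}\le R\}$ is at most $\norm{e}R\sqrt{N_R+1}$.
\end{enumerate}
\end{proposition}
\begin{proof}
(a) Write $x=x(\sigma)$ and $x'=x(\sigma')$. Adding the variational inequalities that characterize these points, and using the monotonicity of $\nabla f$, we get $\inprod{x/\sigma-x'/\sigma'}{x'-x}\ge0$. That is,
\[
(1/\sigma-1/\sigma')\inprod{x}{x'-x}\ge\norm{x'-x}^2/\sigma' .
\]
Hence $\inprod{x}{x'-x}\ge0$, which is (a).

(b) Compare the values of $f+\norm{\cdot}^2/(2\sigma)$ at $x(\sigma)$ and $x^*$.

(c) By \eqref{kkt}, whenever $J(\sigma)=J$,
\begin{equation}\label{piece}
x_J(\sigma)=\zeta^J(\sigma):=(\sigma^{-1}I+G_J^TG_J)^{-1}(G_J^Tb-c_J).
\end{equation}
By Cramer's rule, each component of $\zeta^J$ is identically zero or has fewer than $d$ positive zeros. Let $Z$ collect the positive zeros of the components of the second kind, over all $J$. Then $|Z|\le d^22^d$. Suppose that $\sigma_i\to\sigma>0$ with $\sigma\notin Z$, and that $J(\sigma_i)=J$ for all $i$. By continuity, $x(\sigma)$ vanishes outside $J$ and $x_J(\sigma)=\zeta^J(\sigma)$ has no zero entry. So $J(\sigma)=J$. Thus every breakpoint lies in $Z$.

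(d) In an orthonormal eigenbasis of $G_J^TG_J$, each coordinate of \eqref{piece} is monotone in $\sigma$. By the Cauchy--Schwarz inequality, the variation of $\inprod{e}{x(\cdot)}$ on an interval $[s,s']$ with no interior breakpoint is therefore at most $\norm{e}\norm{x(s')-x(s)}$. Any compact subinterval of $\{\sigma\mid\norm{x(\sigma)}\le R\}$ splits into at most $N_R+1$ such intervals. By (a), the squares of the corresponding increments of $x$ sum to at most $R^2$. A second use of the Cauchy--Schwarz inequality proves (d).
\end{proof}

Next we describe the breakpoints caused by one column through a problem with one column fewer. For $g_j\ne0$, define
\[
H_j:=\{y\mid g_j^Ty=c_j\},\qquad q:=g_j/\norm{g_j},\qquad P:=I-qq^T .
\]
Let the subscript $-j$ denote deletion of the $j$th column or entry. The \emph{$j$th reduced problem} is ({\bf P}) with the data
\begin{equation}\label{reduced}
G':=PG_{-j},\qquad b':=Pb,\qquad c':=c_{-j}-\frac{c_j}{\norm{g_j}}\,G_{-j}^Tq,
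\end{equation}
where $q^\perp$ is identified isometrically with $\R^{m-1}$. Denote its path by $(x'(\sigma),y'(\sigma))$, and set
\[
\varphi_j(\sigma):=\frac{c_j}{\norm{g_j}}+\inprod{G_{-j}^Tq}{x'(\sigma)} .
\]
The function $\varphi_j$ depends on $b$ only through $Pb$.

\begin{proposition}\label{prop:sign}
If $g_j\ne0$, then for every $\sigma>0$,
\[
{\rm sign}\big(g_j^Ty(\sigma)-c_j\big)={\rm sign}\big(\inprod{q}{b}-\varphi_j(\sigma)\big).
\]
\end{proposition}
\begin{proof}
Let $\hat y:=y'(\sigma)+(c_j/\norm{g_j})q$. Then $\hat y\in H_j$ and $(G^T\hat y-c)_{-j}=(G')^Ty'(\sigma)-c'$. By \eqref{kkt} for the reduced problem,
\[
\nabla\psi_\sigma(\hat y)=\hat y-b+G_{-j}x'(\sigma)=\big(\varphi_j(\sigma)-\inprod{q}{b}\big)q .
\]
If this vector is zero, then $y(\sigma)=\hat y\in H_j$. Otherwise $\hat y\ne y(\sigma)$, and strong convexity gives
\[
0<\inprod{\nabla\psi_\sigma(\hat y)}{\hat y-y(\sigma)}
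=\big(\inprod{q}{b}-\varphi_j(\sigma)\big)\big(g_j^Ty(\sigma)-c_j\big)/\norm{g_j}.\qedhere
\]
\end{proof}

\begin{assumption}\label{ass}
The data $G$, $c$, $\bar b\in\R^m$ and $\tau>0$ are deterministic, and $b$ is Gaussian with mean $\bar b$ and covariance $\tau^2I$.
\end{assumption}

The counts $N$ and $N_R$ are semialgebraic functions of $b$, and hence measurable. We can now prove our main result.

\begin{theorem}\label{thm:main}
Suppose that Assumption {\rm\ref{ass}} holds. Then for every $R>0$,
\[
\E N_R\le\kappa+\kappa^2,\qquad\text{where}\quad\kappa:=\frac{d\norm{G}R}{\sqrt{2\pi}\,\tau}.
\]
\end{theorem}
\begin{proof}
Fix $L\ge0$ and put $a:=LR/(\sqrt{2\pi}\,\tau)$. We show by induction on $d$ that $\E N_R\le da+d^2a^2$ for all $m\ge0$, all $\bar b$ and $c$, and all $G$ with $d$ columns and $\norm{G}\le L$. The case $d=0$ is trivial.

If $y(\sigma)$ lies on none of the hyperplanes $H_j$, then $J(\cdot)$ is constant near $\sigma$. Hence $N_R\le\sum_{j:\,g_j\ne0}Z_j$, where
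\[
Z_j:=\#\{\sigma>0\mid y(\sigma)\in H_j,\ \norm{x(\sigma)}\le R\}.
\]
Fix $j$, and let $\sigma$ be counted by $Z_j$. By Proposition \ref{prop:sign} and its proof, $\varphi_j(\sigma)=\inprod{q}{b}$ and $y(\sigma)=\hat y$. In particular $x'(\sigma)=x_{-j}(\sigma)$. So $\sigma$ lies in the interval $I':=\{\sigma\mid\norm{x'(\sigma)}\le R\}$, and
\[
Z_j\le\#\{\sigma\in I'\mid\varphi_j(\sigma)=\inprod{q}{b}\}.
\]

Both $I'$ and $\varphi_j$ are determined by $Pb$. The variable $\inprod{q}{b}$ is independent of $Pb$ and has density at most $1/(\sqrt{2\pi}\,\tau)$. For a continuous piecewise monotone function, the number of preimages of $t$, integrated over $t\in\R$, equals the total variation. Let $N_R'$ be the count $N_R$ for the reduced problem. Proposition \ref{prop:path}(d), with $e=G_{-j}^Tq$, now gives
\[
\E[Z_j\mid Pb]\le a\sqrt{N'_R+1}.
\]

The reduced problem satisfies Assumption \ref{ass} with the same $\tau$. It has $d-1$ columns, and $\norm{G'}\le L$. By Jensen's inequality and the induction hypothesis,
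\[
\E Z_j\le a\sqrt{1+(d-1)a+(d-1)^2a^2}\le a\big(1+(d-1)a\big).
\]
Summing over $j$ completes the induction.
\end{proof}

\begin{remark}
{\rm Conditioning on all but one random coordinate is a standard device of smoothed analysis \cite{ST,BV}. So is bounding the number of pieces of a path by its length \cite{KS,DH}. Here no a priori bound on the length is used. Instead, the length is bounded by the square root of the number of pieces, and the two estimates close on each other because the class $({\bf P})$ is stable under \eqref{reduced}.}
\end{remark}

\section{Semismooth Newton methods with polynomial smoothed complexity}
For $R>0$, let $\cE_R$ be the event that ({\bf P}) has a solution of norm at most $R$. By Proposition \ref{prop:path}(b), $N=N_R$ on $\cE_R$. For the Lasso, every solution satisfies
\begin{equation}\label{radius}
\lambda\norm{x^*}\le\lambda\norm{x^*}_1=\inprod{b-Gx^*}{Gx^*}\le\norm{b}^2/4 .
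\end{equation}

\subsection{{\sc Ssnc}: A semismooth Newton continuation algorithm for ({\bf P})}
A full semismooth Newton step for $\psi_\sigma$, taken from any $y$ with $\{j\mid g_j^Ty>c_j\}=J$, ends at the point $(I+\sigma G_JG_J^T)^{-1}(b+\sigma G_Jc_J)$. The following algorithm keeps this step for as long as it is exact.

\medskip
\noindent\fbox{\parbox{0.97\textwidth}{
{\bf Algorithm {\sc Ssnc}: A semismooth Newton continuation method for (P).}\\[4pt]
Set $\sigma_0=0$ and $J_0=\{j\mid g_j^Tb>c_j\}$. Repeat for $k=0,1,\ldots$, writing $J=J_k$:
\begin{description}
\item[Step 1.] Form $y^k(\sigma):=(I+\sigma G_JG_J^T)^{-1}(b+\sigma G_Jc_J)$.
\item[Step 2.] Find the smallest $\sigma_{k+1}>\sigma_k$ for which the set
\[
T_k:=\{j\mid g_j\ne0,\ g_j^Ty^k(\sigma_{k+1})=c_j\}
\]
is nonempty. If there is none, return the vector $x$ that equals $(G_J^TG_J)^\dagger(G_J^Tb-c_J)$ on $J$ and zero elsewhere.
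\item[Step 3.] Let $J_{k+1}$ be the symmetric difference of $J_k$ and $T_k$.
\end{description}}}
\medskip

\begin{theorem}\label{thm:ssnc}
Suppose that Assumption {\rm\ref{ass}} holds. Almost surely, Algorithm {\sc Ssnc} is well defined, stops after $N+1$ iterations, and returns an exact solution of $({\bf P})$ if one exists. Moreover,
\[
\E\big[(N+1){\bf 1}_{\cE_R}\big]\le1+\kappa+\kappa^2 .
\]
For the Lasso problem \eqref{lasso}, $\kappa=2n\norm{A}R/(\sqrt\pi\,\tau)$. With the choice
$R=(\norm{\bar b}+\tau\sqrt m+\tau\sqrt{6n})^2/(4\lambda)$,
the unconditional expected number of iterations is at most $2+\kappa+\kappa^2$.
\end{theorem}
\begin{proof}
Fix $j$ with $g_j\ne0$ and condition on $Pb$. By Proposition \ref{prop:path}(c), $(0,\infty)$ splits into finitely many intervals on each of which $\varphi_j$ is constant or strictly monotone. Almost surely, $\inprod{q}{b}$ differs from these constants and from the values of $\varphi_j$ at the division points. By Proposition \ref{prop:sign}, $g_j^Ty(\cdot)-c_j$ then has finitely many zeros and changes sign at each of them. Almost surely we also have $g_j^Tb\ne c_j$. Assume these properties for all such $j$.

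The breakpoints are then exactly the zeros of these functions, and at a breakpoint every index whose function vanishes changes its status. Also $J(\sigma)=J_0$ for small $\sigma$. Suppose that $J(\sigma)=J_k$ just to the right of $\sigma_k$. By \eqref{kkt} and continuity, $y(\sigma)=y^k(\sigma)$ up to and including the next breakpoint. So Step 2 finds that breakpoint, and Step 3 produces the next active set. By induction the algorithm stops after $N+1$ iterations.

If ({\bf P}) has a solution, then $x(\sigma)$ is bounded. By \eqref{piece} it converges to the returned vector, which is optimal by Proposition \ref{prop:path}(b). The bound on $\cE_R$ follows from Theorem \ref{thm:main}.

For the last claim, \eqref{radius} and the Gaussian tail bound $\Prob\{\norm{b-\bar b}>\tau(\sqrt m+t)\}\le e^{-t^2/2}$ show that $\cE_R$ fails with probability at most $e^{-3n}$. Since $N\le(2n)^24^n\le e^{3n}$, the complement of $\cE_R$ contributes at most $1$ to $\E N$.
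\end{proof}

\begin{remark}
{\rm The matrix in Step 1 is the generalized Hessian used in \cite{LST}, and involves only the active columns. Step 2 compares real roots of at most $d$ univariate polynomials of degree at most $m$. Their coefficients depend only on the data and $J_k$, and only the order of the roots is needed. That order can be found with polynomially many arithmetic operations and comparisons \cite[Chapter 10]{BPR}. Thus each iteration has polynomial cost in the real number model.}
\end{remark}

\subsection{Solving the subproblems with an Armijo line search}
We now show that, for the Lasso, the breakpoints need not be computed. Let {\sc Ssn} denote the inner algorithm of \cite{LST} with exact linear solves. At a point $y$ it chooses
\[
V=I+\sigma G\,{\rm Diag}(u)\,G^T,
\]
where $u_j=1$ if $g_j^Ty>c_j$, $u_j=0$ if $g_j^Ty<c_j$, and $u_j\in[0,1]$ otherwise. It sets $p=-V^{-1}\nabla\psi_\sigma(y)$ and moves to $y+\alpha p$, where $\alpha$ is the largest of $1,\beta,\beta^2,\ldots$ such that
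\[
\psi_\sigma(y+\alpha p)\le\psi_\sigma(y)+\mu\alpha\inprod{\nabla\psi_\sigma(y)}{p}.
\]
Here $\mu\in(0,1/2)$ and $\beta\in(0,1)$ are fixed.

In this subsection $G=[A,-A]\ne0$ and $c=\lambda{\bf 1}$. The function $\psi_\sigma$ is unchanged when $(A,\lambda,\sigma)$ is replaced by $(A/s,\lambda/s,s^2\sigma)$, and it is homogeneous in $(y,b,\lambda)$. We may therefore normalize so that
\begin{equation}\label{normal}
\norm{G}=1,\qquad\lambda=1 .
\end{equation}
This amounts to measuring $b$ and $\tau$ in units of $\lambda/\norm{G}$.

\begin{theorem}\label{thm:armijo}
Suppose that Assumption {\rm\ref{ass}} and \eqref{normal} hold. Given $B\ge1$ and $\delta,\varepsilon\in(0,1)$, put
\[
Q:=\max\{100,\ 2n,\ B,\ 1/\tau,\ 1/\delta,\ 1+\log(2B^4/\varepsilon)\},\qquad\gamma:=Q^{-30}.
\]
For $k=0,1,\ldots$, apply {\sc Ssn} to $\psi_{\sigma_k}$, where $\sigma_k=(1+\gamma)^k$, until $\norm{\nabla\psi_{\sigma_k}(y)}\le\gamma/\sqrt{\sigma_k}$. Start the first run at $0$ and each later run at the preceding output. After the first run with $\sigma_k\ge B^4/\varepsilon$, return $x=\sigma_k(G^Ty-c)_+$.

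With probability at least $1-\delta-\Prob\{\norm{b}>B\}$, we have $f(x)\le\min_{x'\ge0}f(x')+\varepsilon$, and the total number of Newton steps is at most $CQ^{64}$. The constant $C$ depends only on $\mu$ and $\beta$.
\end{theorem}

The exponents are not optimized, and the schedule is not meant for practical use. The proof shows that all generalized Hessians met within one run are polynomially equivalent, however large $\sigma$ is. It needs two propositions. With the dependence of $w$ on $\sigma$ understood, define
\[
w(y):=\sigma(G^Ty-{\bf 1}),\qquad\Delta_\sigma(y):=\sigma\big(\psi_\sigma(y)-\min\psi_\sigma\big),\qquad\cL_\sigma(r):=\{y\mid\Delta_\sigma(y)\le r^2\}.
\]

\begin{proposition}\label{prop:level}
Suppose that Assumption {\rm\ref{ass}} and \eqref{normal} hold. Let $\sigma\ge1$ and $r,M>0$.
\begin{enumerate}
\item[{\rm(a)}] If $y\in\cL_\sigma(r)$, then $\norm{w(y)_+-x(\sigma)}\le\sqrt2\,r$ and $\norm{\nabla\psi_\sigma(y)}\le2r$.
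\item[{\rm(b)}] If $\sigma'=(1+t)\sigma$ with $t\in[0,1]$, then $\cL_\sigma(r)\subseteq\cL_{\sigma'}(2r+t\norm{x(\sigma)})$.
\item[{\rm(c)}] The probability that two distinct hyperplanes $H_i,H_j$ have a common point in $\cL_\sigma(r)$ is at most $(dr/\tau)^2$.
\item[{\rm(d)}] The probability that some $w_j$ takes both the value $0$ and a value at most $-M$ on $\cL_\sigma(r)$ is at most $dr^2/(M\tau)$.
\end{enumerate}
\end{proposition}
\begin{proof}
(a) The Bregman distance of $\frac12(\cdot)_+^2$ between $s$ and $s'$ is at least $\frac12(s_+-s'_+)^2$. Hence
\begin{equation}\label{breg}
\Delta_\sigma(y)\ge\tfrac12\norm{w(y)_+-x(\sigma)}^2 .
\end{equation}
Since $\nabla\psi_\sigma$ is $(1+\sigma)$-Lipschitz, $\norm{\nabla\psi_\sigma(y)}^2\le2(1+\sigma)\Delta_\sigma(y)/\sigma\le4r^2$.

(b) Let $y\in\cL_\sigma(r)$, $y'=y(\sigma')$, $x=x(\sigma)$ and $e=\norm{w(y')_+-x}$, where $w$ refers to $\sigma$. By \eqref{breg} and (a),
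\begin{align*}
\sigma\big(\psi_{\sigma'}(y)-\psi_{\sigma'}(y')\big)
&=\Delta_\sigma(y)-\Delta_\sigma(y')+\tfrac t2\big(\norm{w(y)_+}^2-\norm{w(y')_+}^2\big)\\
&\le r^2-\tfrac12e^2+t\big(\sqrt2\,r\norm{x}+r^2+e\norm{x}\big)\le2\big(r+\tfrac t2\norm{x}\big)^2 .
\end{align*}
Now multiply by $\sigma'/\sigma\le2$.

(c) Distinct hyperplanes that intersect have independent normals. Let $\Pi$ be the orthogonal projector onto ${\rm span}\{g_i,g_j\}$, and let $\hat y$ minimize $\psi_\sigma$ on $H_i\cap H_j$. Since $\inprod{\Pi b}{\cdot}$ is constant on this set, $\hat y$ depends only on $(I-\Pi)b$. Hence $\Pi\nabla\psi_\sigma(\hat y)$ is a function of $(I-\Pi)b$ minus $\Pi b$. If $H_i\cap H_j$ meets $\cL_\sigma(r)$, then $\hat y\in\cL_\sigma(r)$. By (a), $\Pi b$ then lies in a disc of radius $2r$ whose center is independent of $\Pi b$. This has probability at most $2r^2/\tau^2$. There are at most $d^2/2$ pairs.

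(d) Only indices with $g_j\ne0$ matter. Let $\pi(s):=\min\{\psi_\sigma(y)\mid\inprod{q}{y}=s\}$, where $q=g_j/\norm{g_j}$. Then $\pi(s)+s\inprod{q}{b}$ depends only on $Pb$. The hyperplanes $w_j=0$ and $w_j=-M$ correspond to deterministic levels $s_0,s_1$ with $s_0-s_1\ge M/\sigma$. If the event occurs for $j$, then both hyperplanes meet the convex set $\cL_\sigma(r)$, so $|\pi(s_0)-\pi(s_1)|\le r^2/\sigma$. Given $Pb$, this confines $\inprod{q}{b}$ to an interval of length at most $2r^2/M$. That has probability at most $r^2/(M\tau)$.
\end{proof}

Fix the scales
\[
r_1:=Q^{-9},\qquad M:=Q^{-11},\qquad r_2:=Q^{-18},\qquad\eta:=Q^{-27}.
\]
The next statement is deterministic.

\begin{proposition}\label{prop:equiv}
Let \eqref{normal} hold, and let $\norm{b}\le B$ and $\sigma\ge1$. Suppose that
\begin{enumerate}
\item[{\rm(i)}] no two distinct hyperplanes $H_i,H_j$ have a common point in $\cL_\sigma(r_1)$;
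\item[{\rm(ii)}] no $w_j$ takes both the value $0$ and a value at most $-M$ on $\cL_\sigma(r_2)$.
\end{enumerate}
Then there is a matrix $W\succ0$ such that $W\preceq V\preceq Q^{16}W$ for every matrix $V$ that {\sc Ssn} can choose at a point of $\cL_\sigma(\eta)$.
\end{proposition}
\begin{proof}
Write $\bar y=y(\sigma)$ and $x=x(\sigma)$, and define
\[
S:=\{j\mid w_j\text{ has a zero in }\cL_\sigma(\eta)\},\qquad K:=\{j\notin S\mid x_j>0\},\qquad W:=I+\sigma G_KG_K^T .
\]
Let $\norm{h}_*:=(\sigma h^TWh)^{1/2}$. Throughout $\cL_\sigma(\eta)$, $w_j$ is positive for $j\in K$ and negative for $j\notin K\cup S$. Thus $W\preceq V\preceq W+\sigma G_SG_S^T$. Put $\Lambda:=3M/r_2=3Q^7$. Since $1+4d\Lambda^2\le Q^{16}$, it suffices to prove that
\begin{equation}\label{goal}
|\sigma g_j^Th|\le2\Lambda\norm{h}_*\qquad\forall\,j\in S,\ h\in\R^m .
\end{equation}
We may assume that $S\ne\emptyset$. By (ii) and Proposition \ref{prop:level}(a), $-M<w_j(\bar y)\le2\eta$ for $j\in S$.

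Let $\Omega:=\{y\mid w_j(y)\le0\ \forall j\notin K\}$. Since $\nabla\psi_\sigma(\bar y)=0$, the quantity $\Delta_\sigma(y)$ is the sum of the Bregman distances from $\bar y$ of the individual terms of $\sigma\psi_\sigma$. The quadratic term and the indices in $K$ contribute at most $\frac12\norm{y-\bar y}_*^2$. For $y\in\Omega$, an index $j\notin K$ contributes $x_j|w_j(y)|+x_j^2/2$, which is zero unless $j\in S$. As $18d\eta M\le r_2^2/2$, we obtain
\begin{equation}\label{upper}
\Delta_\sigma(y)\le\tfrac12\norm{y-\bar y}_*^2+\tfrac12r_2^2\qquad\text{if }y\in\Omega\text{ and }\max_{j\in S}|w_j(y)|\le8M .
\end{equation}
The rest of the proof has three steps.

{\bf Step I: Moving to the boundary of $\Omega$.}
Let $i\notin K$ attain $\omega:=\max_{j\notin K}w_j(\bar y)$. Then $|\omega|\le M$. Put $\theta:=1+\omega/\sigma\ge1/2$ and $z:=\bar y/\theta$. For every $j$,
\begin{equation}\label{ray}
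w_j(\bar y)=\omega+\theta w_j(z).
\end{equation}
Hence $z\in\Omega\cap H_i$, and $|w_j(z)|\le4M$ for $j\in S$. Since $\frac12\norm{\bar y}^2\le f(x)\le f(0)$, we have $\norm{\bar y}\le B$. So $\norm{\bar y/\sigma}_*^2\le2B^2$, and consequently
\[
\norm{z/\sigma}_*\le3B,\qquad\norm{z-\bar y}_*=|\omega|\,\norm{z/\sigma}_*\le3BM .
\]

{\bf Step II: The nearby hyperplanes are almost parallel to $H_i$.}
Let $E_t:=\{z+h\mid g_i^Th=0,\ \norm{h}_*\le t\}$, and take the largest $t\in[0,r_1/2]$ with $E_t\subseteq\Omega$. As $E_t$ is symmetric about $z$, we have $|w_j|\le2|w_j(z)|$ on $E_t$ for all $j\notin K$. Thus \eqref{upper} gives $E_t\subseteq\cL_\sigma(r_1)$. If $t<r_1/2$, then some $w_j$ that is not constant on $H_i$ has a zero in $E_t$, contrary to (i). Hence $t=r_1/2$, which means that
\[
|\sigma g_j^Th|\le(2/r_1)\,|w_j(z)|\,\norm{h}_*\qquad\text{if }j\notin K\text{ and }g_i^Th=0 .
\]
For an arbitrary $h$, put $s:=\sigma g_i^Th$ and apply this bound to $h-sz/\sigma$. Using $g_j^Tz=1+w_j(z)/\sigma$, we get
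\begin{equation}\label{parallel}
|\sigma g_j^Th-s|\le\frac{7B}{r_1}\,|w_j(z)|\,\big(\norm{h}_*+|s|\big)\qquad\forall\,j\notin K .
\end{equation}

{\bf Step III: Bounding $s$.}
We claim that $|s|\le\Lambda\norm{h}_*$ for all $h$. Otherwise there is an $h$ with $s=1$ and $\norm{h}_*<1/\Lambda$. Let $y:=\bar y-3Mh$. Since $42BM/r_1\le1/2$, inequality \eqref{parallel} yields
\[
|w_j(y)-w_j(\bar y)+3M|\le\tfrac12|w_j(z)|\qquad\forall\,j\notin K .
\]
With \eqref{ray}, this gives $w_j(y)\le-2M$ for all $j\notin K$. It also gives $w_j(y)\ge-6M$ for $j\in S$. By \eqref{upper}, $y\in\cL_\sigma(r_2)$. This contradicts (ii) for any $j\in S$, and proves the claim.

Finally, for $j\in S$ the factor $7B|w_j(z)|/r_1$ is at most $1/3$. The claim and \eqref{parallel} therefore imply \eqref{goal}.
\end{proof}

\begin{proof}[Proof of Theorem {\rm\ref{thm:armijo}}]
All penalties used lie in $[1,\Sigma]$, where $\Sigma:=2B^4/\varepsilon$. If $\norm{b}\le B$, then $\norm{x(\sigma)}\le B^2$ by \eqref{radius}.

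We first make (i) and (ii) hold for all $\sigma\in[1,\Sigma]$ at once. For $r\le1$, cover $[1,\Sigma]$ by the geometric grid that starts at $1$ and has ratio $1+r/B^2$. At most $2Q^3/r$ points are needed. If $\norm{b}\le B$, then Proposition \ref{prop:level}(b) gives $\cL_\sigma(r)\subseteq\cL_{\sigma'}(3r)$, where $\sigma'$ is the first grid point not below $\sigma$. Passing from $\sigma$ to $\sigma'$ only makes negative values of $w_j$ more negative. So, by parts (c) and (d) of that proposition, the probability that $\norm{b}\le B$ while (i) or (ii) fails for some $\sigma\in[1,\Sigma]$ is at most
\[
\frac{2Q^3}{r_1}\cdot\frac{9d^2r_1^2}{\tau^2}+\frac{2Q^3}{r_2}\cdot\frac{9dr_2^2}{M\tau}\le\frac{36}{Q^2}\le\delta .
\]
From now on, assume that $\norm{b}\le B$ and that this failure does not occur.

Next consider one Newton step from a nonoptimal $y\in\cL_\sigma(\eta)$, and put $\chi:=Q^{16}$. By Proposition \ref{prop:equiv}, $\psi_\sigma$ is $1$-strongly convex and $\chi$-smooth on the convex set $\cL_\sigma(\eta)$, in the norm defined by $W$. Let $\nu:=p^TVp=-\inprod{\nabla\psi_\sigma(y)}{p}$. On the interval of those $\alpha\ge0$ for which $\psi_\sigma(y+\alpha p)\le\psi_\sigma(y)$, we have
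\[
\psi_\sigma(y+\alpha p)\le\psi_\sigma(y)-\alpha\nu+\chi\alpha^2\nu/2 .
\]
This interval therefore contains $[0,2/\chi]$, and every $\alpha\le1/\chi$ passes the Armijo test. So the accepted step length is at least $\beta/\chi$. Strong convexity and $V\preceq\chi W$ give $\nu\ge2(\psi_\sigma(y)-\min\psi_\sigma)/\chi$. Hence each step multiplies $\Delta_\sigma$ by at most $1-2\mu\beta/\chi^2$.

The output of run $k$ lies in $\cL_{\sigma_k}(\gamma)$. By Proposition \ref{prop:level}(b), it also lies in $\cL_{\sigma_{k+1}}(\eta)$. The stopping test is met as soon as $\Delta_\sigma\le\gamma^2/(4\sigma)$. Thus each run after the first takes $O(\chi^2\log(4\Sigma Q^6))=O(Q^{33})$ steps. In the first run $I\preceq V\preceq2I$ everywhere and $\Delta_1(0)\le B^2/2$, so it takes $O(\log Q)$ steps. There are $O(Q^{31})$ runs, which gives the stated total.

It remains to check the accuracy. Let $\sigma$ and $y$ be the final values, and put $e:=\nabla\psi_\sigma(y)$. The returned $x$ satisfies \eqref{kkt} with $b+e$ in place of $b$. So it minimizes $f-\inprod{e}{G\,\cdot}+\norm{\cdot}^2/(2\sigma)$ over the nonnegative orthant. Comparing with a solution $x^*$ of ({\bf P}), we obtain
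\[
f(x)-f(x^*)\le\frac{\norm{x^*}^2}{2\sigma}+\inprod{e}{G(x-x^*)}-\frac12\norm{G(x-x^*)}^2\le\frac{B^4}{2\sigma}+\frac{\norm{e}^2}{2}\le\varepsilon.\qedhere
\]
\end{proof}

\section{An exact pivoting method for linear programming}
In this section $G$ has full row rank, and we consider
\[
({\bf LP})\quad\min\{\inprod{c}{x}\mid Gx=b,\ x\ge0\}.
\]
If ({\bf LP}) is feasible and $\sigma\ge0$, let $x(\sigma)$ minimize $\sigma\inprod{c}{x}+\frac12\norm{x}^2$ over the feasible set. Equivalently, for some $z\in\R^m$,
\begin{equation}\label{kktlp}
Gx=b,\qquad x=(G^Tz-\sigma c)_+ .
\end{equation}
This is the regularization of Mangasarian and Meyer \cite{MM}. Continuation along such paths is also classical; see, for example, \cite{MNP}. Our contribution is the complexity bound. We define $J(\sigma)$, $N$ and $N_R$ as in Definition \ref{def:break}, with $N=N_R=0$ if ({\bf LP}) is infeasible. The event $\cE_R$ now refers to ({\bf LP}).

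To follow the path, start Algorithm {\sc Ssnc} from $J_0=J(0)$. Replace Step 1 by
\begin{equation}\label{zk}
z^k(\sigma):=(G_JG_J^T)^{-1}(b+\sigma G_Jc_J),
\end{equation}
and the equations in Step 2 by $g_j^Tz^k(\sigma)=\sigma c_j$. At termination, return $(G^Tz^k(\sigma_k)-\sigma_kc)_+$. The equations are now linear in $\sigma$. So an iteration is a pivot, consisting of linear solves with one matrix and a ratio test.

The set $J(0)$ is found in a first phase. It applies the same procedure to the matrix $[G,-G]$ and the cost vector $(0,{\bf 1})$. For these data, \eqref{kktlp} is solved at $\sigma=0$ by $z=(GG^T)^{-1}b$.

\begin{theorem}\label{thm:lp}
Suppose that Assumption {\rm\ref{ass}} holds and that $G$ has full row rank. Let $\kappa$ be as in Theorem {\rm\ref{thm:main}}. Then the path of $({\bf LP})$ satisfies $\E N_R\le\kappa+\kappa^2$.

If, in addition, $G$ has no zero column, then almost surely the two-phase method returns an exact solution of $({\bf LP})$ whenever one exists. Its total number $T$ of iterations satisfies
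\[
\E[T\,{\bf 1}_{\cE_R}]\le2+4\kappa+9\kappa^2 .
\]
\end{theorem}
\begin{proof}
Almost surely, $b$ lies in no proper subspace spanned by columns of $G$. Then $G_J$ has full row rank whenever $J$ is the support of a feasible point. Hence the multiplier $z(\sigma)$ in \eqref{kktlp} is unique, and is given by \eqref{zk} with $J=J(\sigma)$.

The point $x(\sigma)$ is the projection of $-\sigma c$ onto a polyhedron. So it is continuous and piecewise affine with finitely many pieces, and by \eqref{zk} it is affine between breakpoints. The multiplier is continuous too, because the identity $G_J^Tz=x_J+\sigma c_J$ with $J=J(\sigma)$ persists near $\sigma$. Parts (a), (b) and (d) of Proposition \ref{prop:path} now hold with the same proofs, with $f=\inprod{c}{\cdot}$.

Next we prove the analogue of Proposition \ref{prop:sign}. For $g_j\ne0$, consider ({\bf LP}) with the data \eqref{reduced}. Its matrix maps onto $q^\perp$, and it is feasible whenever the original problem is. Let $x'(\sigma)$ be its path, with a multiplier $z'(\sigma)\in q^\perp$. Put
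\[
\varphi_j(\sigma):=\inprod{G_{-j}^Tq}{x'(\sigma)},\qquad\hat z:=z'(\sigma)+\frac{\sigma c_j}{\norm{g_j}}\,q .
\]
The monotone map $\Psi(z):=G(G^Tz-\sigma c)_+-b$ vanishes at $z(\sigma)$, and $\Psi(\hat z)=(\varphi_j(\sigma)-\inprod{q}{b})q$. Therefore the numbers
\[
g_j^Tz(\sigma)-\sigma c_j\qquad\text{and}\qquad\inprod{q}{b}-\varphi_j(\sigma)
\]
cannot have opposite signs. If the second is zero, then $\hat z=z(\sigma)$ by uniqueness, so the first is zero. If the first is zero, then $(x_{-j}(\sigma),Pz(\sigma))$ solves \eqref{kktlp} for the reduced data. Thus $x'(\sigma)=x_{-j}(\sigma)$, and the second is zero. So the two numbers have the same sign for all $\sigma\ge0$.

These are all the facts used in the proof of Theorem \ref{thm:main}, whose induction now gives $\E N_R\le\kappa+\kappa^2$.

Suppose that $G$ has no zero column. As in the proof of Theorem \ref{thm:ssnc}, almost surely each function $g_j^Tz(\sigma)-\sigma c_j$ is nonzero at $0$ and changes sign at all its zeros. So the procedure traces the path in $N+1$ iterations. If a solution exists, then $x(\cdot)$ is affine and bounded on the last piece, hence constant there. By Proposition \ref{prop:path}(b), its value is the solution of least norm.

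Apply this to the first phase. If ({\bf LP}) is feasible, the solutions of the first phase problem are the pairs $(x,0)$ with $x$ feasible. So it returns $(x(0),0)$, which has norm at most $R$ on $\cE_R$. Its parameter is $2\sqrt2\,\kappa$. Adding the bounds for the two phases completes the proof.
\end{proof}

\begin{remark}
{\rm The dependence on $\norm{G}R/\tau$ cannot be dropped from Theorem \ref{thm:lp}. For each $k\ge2$ there is a combinatorial $k$-cube with a planar projection that has $2^k$ vertices \cite{Gol,AZ}. Write it in slack variables as $\{v\in\R^{2k}\mid Fv=h,\ v\ge0\}$ with $F\in\R^{k\times2k}$. Choosing a quadrant of directions in the plane, we find $e$ and $c$ such that at least $2^{k-2}$ vertices are unique minimizers of $\inprod{e+tc}{v}$ for some $t>0$. The vertices are nondegenerate, so the corresponding reduced costs are positive.

Add a variable $v_0\ge0$ of zero cost and the equation $v_0=D+\inprod{e}{v}$. At $\sigma=tD$, the gradient in $v$ of the regularized objective is $D(e+tc)+O(1)$. For large $D$, the path therefore visits all these vertices. The inequalities involved are strict, so this remains true for all nearby right-hand sides. Hence $\E N$ is exponential in $k$ when $\tau$ is small enough.}
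\end{remark}

\section{Conclusion}
Gaussian noise in the response alone makes the penalty path of the Lasso short in expectation, for every design matrix. The bound depends only on $n\norm{A}R/\tau$. It leads to exact continuation methods for the Lasso and for linear programming. The same noise also gives the line search Newton method of \cite{LST} a polynomial bound along a slowly increasing penalty sequence.

Our proofs use the fact that the multiplier does not depend on the noise. Whether {\sc Ssnal} with its multiplier updates has polynomial smoothed complexity in this model remains open. We also do not know whether the quadratic dependence on $\kappa$ is sharp.

\end{document}
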